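# A Necessary and Sufficient Condition for the Viscosity Method with Non-Concentrated Parameters to Converge in All Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask which control sequences $\{\beta_n\}$, with $\beta_n\to0$ and $\sum\beta_n=\infty$, make the inertial viscosity method converge for every nonexpansive mapping that has a fixed point. For the class of finite-dimensional Hadamard manifolds, this happens exactly when certain exponential sums formed from $\{\beta_n\}$ tend to zero. Our main result is that, under a non-concentration hypothesis on the parameters, the same condition is necessary and sufficient for the class of all Hadamard spaces. The hypothesis holds under the usual control conditions and for every sequence comparable to $n^{-a}$, $0<a\le1$, however irregular. Under this hypothesis, the criterion also holds for Banach spaces that are uniformly convex and uniformly smooth. Finally, comparability is sharp: the criterion fails in Hadamard spaces once $\beta_n$ may exceed $1/n$ by a factor tending to infinity, however slowly.

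## 1. Introduction

The anchored iteration proposed by Halpern [1] in 1967, and its viscosity form due to Moudafi [2], are standard tools for selecting a particular solution of a fixed point or equilibrium problem. Given a nonexpansive mapping $S$ and a contraction $f$, the method reads
$$x_{n+1}=\beta_nf(x_n)\oplus(1-\beta_n)Sx_n,\tag{1}$$
where $\oplus$ denotes a geodesic convex combination. Halpern observed that the conditions $\beta_n\to0$ and $\sum\beta_n=\infty$ are necessary. Reich [3] asked whether they are sufficient, and they are not [4]. One usually adds Wittmann's condition $\sum|\beta_{n+1}-\beta_n|<\infty$ [5] or Xu's condition $\beta_{n+1}/\beta_n\to1$ [6].

Such slow variation is also assumed in the extensions to Hadamard manifolds [7] and to CAT(0) and CAT($\kappa$) spaces [8,9], and in the quantitative theory [10,11]. Recently, Oyewole and Reich [12] combined inertia, a $\psi$-contraction and an extragradient step to solve equilibrium problems on Hadamard manifolds. They stress that their method needs no condition on successive differences. Their argument rests on a strong Fejér inequality, and a similar effect is known for averaged mappings [13]. For a general nonexpansive mapping, something must replace the condition on differences.

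Motivated by [12], we identify the replacement. For a complex number $\omega\ne1$ with $|\omega|=1$, consider the condition
$$\lim_{l\to\infty}\ \sup\Big\{\Big|\sum_{k=l}^m\beta_k\omega^k\Big|:\ m\ge l,\ \sum_{k=l}^m\beta_k\le1\Big\}=0.\tag{R$_\omega$}$$
We say that (R) holds if $(\mathrm R_\omega)$ holds for all such $\omega$. This has the form of the Kushner–Clark condition of stochastic approximation [14]. For a unitary operator, conditions of this kind follow from the spectral theorem (compare [15]). An Hadamard space offers no such linear structure. Assuming Halpern's two conditions, we prove the following:

(i) If the parameters satisfy the non-concentration condition (C2) of Section 3, then (R) is necessary and sufficient for convergence in all Hadamard spaces. For finite-dimensional Hadamard manifolds, (C2) is not needed (Theorem 2).

(ii) For an individual mapping, under (C2) or in a proper space, only the frequencies of its almost periodic orbits have to be tested (Theorems 1 and 3).

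(iii) Under (C2), condition (R) is also necessary and sufficient for the class of Banach spaces that are uniformly convex and uniformly smooth (Theorem 4).

(iv) For every sequence $C_n\ge1$ tending to infinity, some sequence with $1\le(n+2)\beta_n\le C_n$ satisfies (R) and yet gives divergence in an Hadamard space (Theorem 5).

The main new step is Lemma 5: under (C2), the minimizer of a weighted limit of squared distances to the iterates has a compact orbit closure, even if the space is not locally compact. Minimizing such a limit is a technique of Reich [16]. The proof of the lemma combines an estimate in the spirit of Sturm's law of large numbers [17] and of [18] with the description of invariant functions of product systems by eigenfunctions [19]. The group structure of compact recurrent orbits is classical [20]. The passage from constant $f$ to general $f$ follows Suzuki [21] (see also [22]). Our last example builds on the use of cones over graphs of large girth, as in Kondo [23].

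Section 2 collects preliminaries, and Section 3 contains the method and its analysis. Applications are given in Section 4, examples in Section 5, and concluding remarks in Section 6.

## 2. Preliminaries

An *Hadamard space* is a complete geodesic space $X$ in which
$$d^2(z,tx\oplus(1-t)y)\le t\,d^2(z,x)+(1-t)\,d^2(z,y)-t(1-t)\,d^2(x,y).\tag{2}$$
Here $tx\oplus(1-t)y$ is the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$. In such a space,
$$d\big(tx\oplus(1-t)y,\ tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)\,d(y,y').\tag{3}$$
The fixed point set $\operatorname{Fix}S$ of a nonexpansive mapping is closed and convex. When it is nonempty, the nearest point projection $P$ onto it is nonexpansive [24, Chapter II.2]. The space is *proper* if its closed balls are compact. Closed convex subsets of finite-dimensional Hadamard manifolds are proper Hadamard spaces.

A mapping $f$ is a *$\psi$-contraction* if $d(f(x),f(y))\le\psi(d(x,y))$, where $\psi$ is continuous and $\psi(t)<t$ for $t>0$. On a complete metric space, it has a unique fixed point [25].

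We call a bounded, complete and separable metric space $Y$ *uniformly convex* if the following holds. There is a nondecreasing function $\delta$, with $\delta(0)=0$ and $\delta(t)>0$ for $t>0$, and each pair $z,z'$ has a chosen midpoint $m$, such that
$$\varphi(m)\le\tfrac12\varphi(z)+\tfrac12\varphi(z')-\delta(d(z,z'))\tag{4}$$
for every function $\varphi=d^2(x,\cdot)$, $x\in Y$. Bounded, separable, closed convex subsets of Hadamard spaces have this property by (2). So do such subsets of uniformly convex Banach spaces [26].

Let $D$ be the diameter of $Y$. Denote by $\mathcal C$ the set of all $2D$-Lipschitz functions $\varphi:Y\to[0,D^2]$ satisfying (4). This set is convex. It is compact and metrizable for pointwise convergence.

**Lemma 1.** *Each $\varphi\in\mathcal C$ has a unique minimizer $z_\varphi$. For $z\in Y$ and $\varphi'\in\mathcal C$,*
$$\varphi(z)\ge\varphi(z_\varphi)+2\delta(d(z,z_\varphi)),\qquad \delta(d(z_\varphi,z_{\varphi'}))\le\sup_Y|\varphi-\varphi'|.$$

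**Proof.** By (4), minimizing sequences are Cauchy. The first inequality is (4) with $z'=z_\varphi$. The second follows from the first with $z=z_{\varphi'}$. □

Let $S$ be a nonexpansive self-mapping of a complete metric space. We call $y$ *almost periodic* if the closure $O(y)$ of $\{S^jy:j\ge0\}$ is compact and $\liminf_{j\to\infty}d(S^jy,y)=0$. Let $\mathbb T$ be the unit circle. We define $\Sigma(S)$ as the set of $\omega\in\mathbb T\setminus\{1\}$ for which there are an almost periodic point $y$ and a continuous $\chi:O(y)\to\mathbb T$ with $\chi\circ S=\omega\chi$.

**Lemma 2.** *The set of almost periodic points is closed. If $y$ is almost periodic, then $S$ maps $O(y)$ isometrically onto itself. Moreover, $O(y)$ is a compact abelian group with identity $y$, on which $S$ is translation by $Sy$. Every nontrivial character $\chi$ of this group satisfies $\chi(Sy)\in\Sigma(S)$.*

**Proof.** Since $d(S^jy,S^jy')\le d(y,y')$, total boundedness of the orbit and recurrence both pass to limits.

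If $y$ is almost periodic, then $S(O(y))=O(y)$, and a nonexpansive surjection of a compact metric space is an isometry. The closure of the positive powers of $S$ in the isometry group of $O(y)$ is a compact abelian group. It acts faithfully and transitively, hence freely, so it can be identified with $O(y)$. The powers of $Sy$ are dense, so $\chi(Sy)\neq1$ when $\chi$ is nontrivial. □

We also use the following facts, which do not require ergodicity.

**Proposition 1** ([27, Chapters 16–18]). *Let $\sigma$ be an invertible measure-preserving transformation of a probability space, and let $U\rho=\rho\circ\sigma^{-1}$. The orthogonal projection $\rho\mapsto\bar\rho$ of $L^2$ onto the closed span of the eigenfunctions of $U$ is a conditional expectation. The orbit $\{U^j\bar\rho\}$ is relatively compact in $L^2$, and the spectral measure of $\rho-\bar\rho$ has no atoms.*

## 3. Main Result

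Throughout, $\{\beta_n\}_{n\ge0}\subset[0,1)$ satisfies

**(C1)** $\beta_n\to0$ and $\sum\beta_n=\infty$.

For $0\le k\le n$, put
$$Q_{k,n}=\prod_{i=k+1}^n(1-\beta_i),\qquad a_{n,k}=\beta_kQ_{k,n},$$
and let $a_{n,k}=0$ for all other integers $k$. By (C1), $Q_{k,n}\to0$ for each fixed $k$, $\max_ka_{n,k}\to0$, and $\sum_ka_{n,k}\uparrow1$. Our non-concentration condition says that most of the weight is dominated by its local averages:

**(C2)** For every $\varepsilon>0$ there is $C$ such that, for every $H\ge1$,
$$\limsup_{n\to\infty}\sum_k\Big(a_{n,k}-\frac CH\sum_{h=0}^{H-1}a_{n,k+h}\Big)^+\le\varepsilon.$$

Let $X$ be an Hadamard space, let $S:X\to X$ be nonexpansive with $\operatorname{Fix}S\ne\emptyset$, and let $f:X\to X$ be a $\psi$-contraction.

> **Algorithm 1: Inertial viscosity method**
>
> **Initialization:** Choose $x_0\in X$ and numbers $\epsilon_n\ge0$ with $\epsilon_n=o(\beta_n)$.
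>
> **Step 1:** Choose any $w_n\in X$ with $d(w_n,x_n)\le\epsilon_n$.
>
> **Step 2:** Compute $x_{n+1}=\beta_nf(x_n)\oplus(1-\beta_n)Sw_n$, and return to Step 1.

**Remark 1.** On a manifold, Step 1 covers the safeguarded inertial step of [12]. The choice $f\equiv u$, $w_n=x_n$ gives *Halpern's iteration with anchor $u$*. Unlike [12], we impose no bound on the ratios $\psi(t)/t$ along the iterates.

**Lemma 3.** *(a) Condition (C2) holds if there is $C$ such that, for every $H$,*
$$\beta_k\le\frac CH(\beta_k+\dots+\beta_{k+H-1})\quad\text{for all large }k.$$
*In particular, it holds if $\beta_n/\gamma_n$ is bounded above and away from zero for some positive sequence with $\gamma_{n+1}/\gamma_n\to1$.*

*(b) Wittmann's condition and Xu's condition each imply both (C2) and (R).*

**Proof.** (a) Since $Q_{k,n}$ is nondecreasing in $k$, the summand in (C2) vanishes for $k_0(H)\le k\le n-H$. The remaining terms are bounded in number and tend to zero.

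(b) Xu's condition gives (C2) by (a). For $0\le k<n$, we have $(a_{n,k}-a_{n,k+1})^+\le Q_{k,n}|\beta_{k+1}-\beta_k|$. Hence Wittmann's condition gives (C2) with $C=1$, by dominated convergence. In both cases, (R) follows from
$$\Big|\sum_{k=l}^m\beta_k\omega^k\Big|\le\frac2{|1-\omega|}\Big(\beta_m+\sum_{k=l}^{m-1}|\beta_{k+1}-\beta_k|\Big).\qquad\square$$

**Lemma 4.** *Assume $(\mathrm R_\omega)$. If $0\le t_k\le M$ and $t_{k+1}\le t_k+L\beta_k$ for all $k$, where $L\ge0$, then $\sum_ka_{n,k}t_k\omega^{-k}\to0$.*

**Proof.** Put $\pi_n=\sum_ka_{n,k}\omega^{-k}$. For large $n$, choose $l=l(n)\to\infty$ with $\frac12\le\sum_{l<k\le n}\beta_k\le1$. Then
$$\pi_n=Q_{l,n}\pi_l+\sum_{l<k\le n}Q_{k,n}\beta_k\omega^{-k}.$$
The last sum is a convex combination of the sums $\sum_{k=j}^n\beta_k\omega^{-k}$ with $l<j\le n$. It therefore tends to zero. Since $Q_{l,n}\le e^{-1/2}$, we obtain $\pi_n\to0$.

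Summation by parts gives
$$\sum_ka_{n,k}t_k\omega^{-k}=t_{n+1}\pi_n+\sum_{l=0}^nQ_{l,n}\pi_l(t_l-t_{l+1}).$$
We have $|t_l-t_{l+1}|\le t_l-t_{l+1}+2L\beta_l$, and $Q_{l,n}$ increases to $1$ with $l$. Hence
$$\sum_{l=0}^nQ_{l,n}|t_l-t_{l+1}|\le M+2L.$$
The assertion follows because $\pi_l\to0$, and $Q_{l,n}\to0$ for each fixed $l$. □

In the next three lemmas, $Y$ is uniformly convex with diameter $D$, the mapping $S:Y\to Y$ is nonexpansive, and $\{s_k\}\subset Y$ satisfies
$$d(s_{k+1},Ss_k)\le D\beta_k.\tag{5}$$
Put $\Phi_n(z)=\sum_ka_{n,k}d^2(s_k,z)$. Every subsequence of $\{\Phi_n\}$ has a further subsequence converging pointwise to some $\Phi\in\mathcal C$. We call the minimizer of any such $\Phi$ a *weighted center*.

**Lemma 5.** *Under (C2), every weighted center is almost periodic.*

**Proof.** Let $\Phi_n\to\Phi$ along a subsequence.

*Step 1: A stationary model.* Let $\sigma$ be the shift $(\sigma\xi)_j=\xi_{j+1}$ on the compact metrizable space $\mathcal C^{\mathbb Z}$. The set
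$$\Omega=\{\xi:\ \xi_{j+1}(Sz)\le\xi_j(z)\text{ for all }j\in\mathbb Z,\ z\in Y\}$$
is closed and shift-invariant. Define $\xi^*_j=d^2(s_j,\cdot)$, with $s_j=s_0$ for $j<0$. By (5), every cluster point of $\{\sigma^k\xi^*\}_{k\ge0}$ lies in $\Omega$.

Along a further subsequence, the measures $\sum_ka_{n,k}\delta_{\sigma^k\xi^*}$ therefore converge weakly to a probability measure $\mu$ on $\Omega$. Here $\delta_\xi$ denotes a point mass. We have $\Phi(z)=\int\xi_0(z)\,d\mu(\xi)$.

Let $\nu$ be a weak cluster point of $\frac1H\sum_{h=0}^{H-1}\sigma^{-h}_*\mu$ as $H\to\infty$. It is a shift-invariant probability measure on $\Omega$. Letting first $n$ and then $H$ tend to infinity in (C2), we get
$$\int G\,d\mu\le C\int G\,d\nu+\varepsilon$$
for every continuous $G$ with $0\le G\le1$. By approximation in $L^1(\mu+\nu)$, this extends to indicators of Borel sets. Thus $\mu$ is absolutely continuous with respect to $\nu$.

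For a probability density $\rho\in L^1(\nu)$, define $\Phi_\rho\in\mathcal C$ by
$$\Phi_\rho(z)=\int\xi_0(z)\rho(\xi)\,d\nu(\xi).$$
Let $b(\rho)$ be its minimizer and $V(\rho)$ its minimum. By Lemma 1, $b$ is uniformly continuous for the $L^1$ norm. The weighted center is $b(d\mu/d\nu)$. By Lemma 2, it suffices to show that $b(\rho)$ is almost periodic for every *bounded* density $\rho$.

*Step 2: Finite samples determine $V$.* On $\Omega^r$, define
$$W_r(\xi^1,\dots,\xi^r)=\min_{z\in Y}\sum_{i=1}^r\xi_0^i(z).$$
This function is nonnegative, bounded and upper semicontinuous. We claim that
$$V(\rho)=\lim_{r\to\infty}\frac1r\int W_r\,\rho^{\otimes r}\,d\nu^{\otimes r}.\tag{6}$$
Testing with $z=b(\rho)$ shows that the integral is at most $rV(\rho)$.

Conversely, fix $\xi^1,\dots,\xi^r$ and let $\hat z$ attain $W_r$. Apply Lemma 1 to $\frac1r\sum_{i\le r}\xi_0^i$ and use the Lipschitz bound for $\xi_0^{r+1}$. This gives
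$$W_{r+1}\ge W_r+\xi_0^{r+1}(\hat z)-\eta_r,\qquad \eta_r=\sup_{0\le t\le D}\big(2Dt-2r\delta(t)\big).$$
Note that $\eta_r\to0$. Integrating in $\xi^{r+1}$ against $\rho\,d\nu$ replaces $\xi_0^{r+1}(\hat z)$ by $\Phi_\rho(\hat z)\ge V(\rho)$. By induction, the integral in (6) is at least $(r-1)V(\rho)-\sum_{l<r}\eta_l$. This proves (6).

*Step 3: $V(\rho)$ depends only on $\bar\rho$.* By the definition of $\Omega$,
$$W_r(\sigma\xi^1,\dots,\sigma\xi^r)\le\inf_z\sum_i\xi_1^i(Sz)\le W_r(\xi^1,\dots,\xi^r).$$
The two outer functions have the same integral against $\nu^{\otimes r}$, so they agree almost everywhere. Hence $W_r$ is a fixed vector of $U^{\otimes r}$, and (6) gives $V(U\rho)=V(\rho)$.

The spectral measure of a tensor product of vectors is the convolution of their spectral measures. By Proposition 1, it has no atoms if one factor is $\rho-\bar\rho$. Every such tensor product is therefore orthogonal to $W_r$. Also, $\bar\rho$ is a bounded probability density. Expanding $\rho^{\otimes r}$ in (6), we conclude that
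$$V(\rho)=V(\bar\rho).\tag{7}$$

*Step 4: Passing to minimizers.* The density $\rho'=(\rho+\bar\rho)/2$ also has projection $\bar\rho$. By (7), $V(\rho')=V(\rho)=V(\bar\rho)$. Since $\Phi_{\rho'}=(\Phi_\rho+\Phi_{\bar\rho})/2$, the point $b(\rho')$ minimizes both $\Phi_\rho$ and $\Phi_{\bar\rho}$. Thus $b(\rho)=b(\bar\rho)$.

Next,
$$\Phi_{U\rho}(Sz)=\int\xi_1(Sz)\rho\,d\nu\le\Phi_\rho(z).$$
Taking $z=b(\rho)$ and using $V(U\rho)=V(\rho)$, we get $Sb(\rho)=b(U\rho)$ for every bounded density. Consequently,
$$S^jb(\rho)=b(U^j\bar\rho)\qquad(j\ge0).$$
The orbit $\{U^j\bar\rho\}$ is relatively compact. As $U$ is unitary, it returns arbitrarily close to $\bar\rho$ at arbitrarily large times. The uniform continuity of $b$ now shows that $b(\rho)$ is almost periodic. □

**Lemma 6.** *If $Y$ is compact, then every weighted center is almost periodic, whether or not (C2) holds.*

**Proof.** The mapping $S$ sends the compact set $Y_\infty=\bigcap_jS^j(Y)$ onto itself, so it acts there as an isometry. Hence $S^{j_i}\to\mathrm{id}$ uniformly on $Y_\infty$ for some $j_i\to\infty$.

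By (5), $d(s_k,S^js_{k-j})\to0$ for each $j$. All cluster points of $\{s_k\}$ therefore lie in $Y_\infty$. It follows that $\Phi=\int d^2(w,\cdot)\,d\lambda(w)$ for some probability measure $\lambda$ on $Y_\infty$. For the minimizer $y$,
$$\Phi(S^{j_i}y)\le\int\big(d(w,S^{j_i}w)+d(w,y)\big)^2\,d\lambda(w)\longrightarrow\Phi(y).$$
Lemma 1 gives $S^{j_i}y\to y$. □

**Lemma 7.** *If $(\mathrm R_\omega)$ holds for every $\omega\in\Sigma(S)$, then every almost periodic weighted center is a fixed point.*

**Proof.** Let $y$ be such a center, minimizing $\Phi$. Let $\lambda$ be the Haar probability measure of $O=O(y)$. For $w\in O$, put $F_k(w)=d^2(s_k,S^kw)$. These functions are $2D$-Lipschitz, and (5) gives
$$F_{k+1}(w)\le F_k(w)+2D^2\beta_k.\tag{8}$$
Since $S$ is invertible on $O$ and preserves $\lambda$,
$$\Phi_n(y)-\int_O\Phi_n\,d\lambda=\sum_ka_{n,k}\Big(F_k(S^{-k}y)-\int_OF_k\,d\lambda\Big).\tag{9}$$

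Fix $\varepsilon>0$. Take a finite continuous partition of unity $\{\phi_l\}$ on $O$, subordinate to balls of radius $\varepsilon$ with centers $w_l$. Then $|F_k-\sum_lF_k(w_l)\phi_l|\le2D\varepsilon$ for every $k$. Up to an error of at most $4D\varepsilon$, the right side of (9) equals
$$\sum_l\sum_ka_{n,k}F_k(w_l)\Big(\phi_l(S^{-k}y)-\int\phi_l\,d\lambda\Big).\tag{10}$$

Each $\phi_l-\int\phi_l\,d\lambda$ is a uniform limit of linear combinations of nontrivial characters. For such a character, $\chi(S^{-k}y)=\omega^{-k}$ with $\omega\in\Sigma(S)$. By (8) and Lemma 4, expression (10) tends to zero.

As $\varepsilon$ is arbitrary, $\Phi(y)=\int_O\Phi\,d\lambda$. But $y$ is the unique minimizer of $\Phi$, and $\lambda$ has full support. Hence $O=\{y\}$. □

**Theorem 1.** *Let $X$, $S$ and $f$ be as in Algorithm 1. Assume (C1), and assume $(\mathrm R_\omega)$ for every $\omega\in\Sigma(S)$. If (C2) holds or $X$ is proper, then Algorithm 1 converges to the unique point $p\in\operatorname{Fix}S$ satisfying $p=Pf(p)$.*

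**Proof.** The mapping $P\circ f$ is a $\psi$-contraction, so $p$ exists and is unique. Put $u=f(p)$. Let $\{h_n\}$ be Halpern's iteration with anchor $u$ and $h_0=x_0$. We first show that $h_n\to p$.

Let $Y$ be the closure of the smallest set that contains $u$ and $x_0$ and is closed under $S$ and under taking midpoints. It is separable, convex and $S$-invariant. It is bounded because balls centered at $p$ are convex and $S$-invariant. The points $s_k=Sh_k$ lie in $Y$ and satisfy (5), since
$$d(s_{k+1},Ss_k)\le d(h_{k+1},s_k)=\beta_kd(u,s_k).$$

Let $\Phi$ be any subsequential limit of $\{\Phi_n\}$, with minimizer $y$. By Lemmas 5–7, $y\in\operatorname{Fix}S$. From (2),
$$\Phi(y)\le\Phi(tu\oplus(1-t)y)\le t\Phi(u)+(1-t)\Phi(y)-t(1-t)d^2(u,y).$$
Dividing by $t$ and letting $t\downarrow0$, we get
$$\Phi(u)\ge\Phi(y)+d^2(u,y)\ge d^2(u,p).$$
Thus $\liminf\Phi_n(u)\ge d^2(u,p)$. On the other hand, (2) gives
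$$d^2(h_{n+1},p)\le(1-\beta_n)d^2(h_n,p)+\beta_n\big[d^2(u,p)-(1-\beta_n)d^2(u,s_n)\big].$$
Iterating this inequality, we obtain
$$d^2(h_{n+1},p)\le d^2(u,p)-\Phi_n(u)+o(1).\tag{11}$$
Hence $h_n\to p$.

Now put $e_n=d(x_n,h_n)$. By (3) and the convergence just proved,
$$e_{n+1}\le\beta_nd(f(x_n),f(h_n))+(1-\beta_n)e_n+o(\beta_n).$$
Fix $\eta>0$ and let $c=\eta-\psi(\eta)>0$. If $d(x,x')\ge\eta$, splitting $[x,x']$ at distance $\eta$ from $x$ shows that $d(f(x),f(x'))\le d(x,x')-c$.

For large $n$, we therefore have $e_{n+1}\le e_n-c\beta_n/2$ if $e_n\ge\eta$, and $e_{n+1}\le2\eta$ otherwise. Since $\sum\beta_n=\infty$, it follows that $\limsup e_n\le2\eta$. Thus $x_n\to p$. □

We call $\{\beta_n\}$ *admissible* for a space if the conclusion of Theorem 1 holds there for all choices of the other data in Algorithm 1.

**Theorem 2.** *Assume (C1). Let $M$ be a finite-dimensional Hadamard manifold with a nontrivial one-parameter group of isometries fixing a point, such as $\mathbb R^m$ or $\mathbb H^m$ with $m\ge2$. The following are equivalent:*

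*(a) Condition (R) holds.*

*(b) $\{\beta_n\}$ is admissible for every proper Hadamard space.*

*(c) $\{\beta_n\}$ is admissible for $M$.*

*If (C2) holds, they are also equivalent to:*

*(d) $\{\beta_n\}$ is admissible for every Hadamard space.*

**Proof.** In view of Theorem 1, only (c) ⇒ (a) needs proof. Let $p$ be the point fixed by the group. The differentials at $p$ act by all rotations on some plane $E\subset T_pM$, which we identify with $\mathbb C$.

Given $\omega\in\mathbb T\setminus\{1\}$, choose $S$ in the group such that $dS_p$ is multiplication by $\omega$ on $E$. Let $u=\exp_pv$ with $0\ne v\in E$. Since $\operatorname{Fix}S=\exp_p\ker(dS_p-I)$ and this kernel is orthogonal to $E$, we have $Pu=p$. By (c), Halpern's iteration $\{x_n\}$ with anchor $u$ converges to $p$.

By smoothness,
$$\exp_p^{-1}(tu\oplus(1-t)x)=\exp_p^{-1}x+t\,(v+o(1))\quad\text{as }(t,x)\to(0,p).$$
The $E$-component $v_n$ of $\exp_p^{-1}x_n$ therefore satisfies
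$$\omega^{-n}v_{n+1}-\omega^{-(n-1)}v_n=\beta_n\omega^{-n}(v+o(1)).$$
Sum this over an interval on which $\sum\beta_n\le1$. Since $v_n\to0$, taking complex conjugates gives $(\mathrm R_\omega)$. □

## 4. Applications

### 4.1. An Application to Individual Mappings and Equilibrium Problems

We first determine the mappings for which (R) can be omitted.

**Theorem 3.** *Let $S$ be a nonexpansive self-mapping of an Hadamard space $X$, with $\operatorname{Fix}S\neq\emptyset$. Algorithm 1 converges for all choices of the other data satisfying (C1) and (C2) if and only if every almost periodic point of $S$ is fixed. If $X$ is proper, the same equivalence holds with (C2) omitted.*

**Proof.** If every almost periodic point is fixed, then $\Sigma(S)=\emptyset$ and Theorem 1 applies.

Otherwise, let $y$ be almost periodic with $\eta=d(y,Sy)/3>0$. Since $S$ is a minimal translation of $O(y)$, the set
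$$A=\{k\ge0:d(S^{k+1}y,y)<\eta\}$$
has bounded gaps. Thus $\beta_k=\mathbf 1_A(k)/(k+2)$ satisfies (C1), and also (C2) by Lemma 3(a).

Run Halpern's iteration with $x_0=u=y$. By (3) and induction, $d(x_k,S^ky)\le\eta$ for all $k$. Since $d(S^ky,S^{k+1}y)=3\eta$, we get $d(x_k,x_{k+1})\ge\eta$ for all $k$. □

Now let $K$ be a closed convex subset of a finite-dimensional Hadamard manifold. Let $g_1,\dots,g_m$ be monotone bifunctions on $K$ whose equilibrium problems have a common solution $q$. Suppose that their resolvents $R_i$ are defined on all of $K$. These resolvents are firmly nonexpansive, and their fixed points are the equilibria [28]. In particular,
$$d^2(R_ix,q)\le d^2(x,q)-d^2(x,R_ix).\tag{12}$$
Consider the parallel update on $K^m$ given by
$$S(z_1,\dots,z_m)=(R_1z_m,R_2z_1,\dots,R_mz_{m-1}).$$

Along an almost periodic orbit, the distance to $(q,\dots,q)$ is constant. By (12), $S$ acts on such an orbit by cyclically permuting the coordinates. Hence $\operatorname{Fix}S$ consists of the points $(z,\dots,z)$ with $z$ a common equilibrium, and $\Sigma(S)$ contains only $m$-th roots of unity.

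By Theorem 1, Algorithm 1 finds a common equilibrium under (C1) and the $m-1$ conditions $(\mathrm R_\omega)$ with $\omega^m=1$, $\omega\ne1$. For $m=1$, condition (C1) alone suffices, as it does in [12].

### 4.2. An Application to Banach Spaces

**Theorem 4.** *Let $K$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space. Let $S:K\to K$ be nonexpansive with a fixed point, and let $f:K\to K$ be a $\psi$-contraction. Let $\Pi$ be the sunny nonexpansive retraction onto $\operatorname{Fix}S$. Under (C1), (C2) and (R), Algorithm 1 converges in norm to the unique point $p=\Pi f(p)$. Under (C1), condition (R) is necessary for this conclusion already in the Euclidean plane.*

**Proof.** Necessity follows from Theorem 2. For sufficiency, let $J$ be the duality mapping, which is uniformly continuous on bounded sets. By [16], $\Pi$ exists and satisfies
$$\langle u-\Pi u,J(q-\Pi u)\rangle\le0\qquad(u\in K,\ q\in\operatorname{Fix}S).\tag{13}$$
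Define $u=f(p)$, $\{h_n\}$, $Y$ and $\{s_k\}$ as in the proof of Theorem 1. For each $q\in\operatorname{Fix}S$,
$$\|h_{n+1}-q\|^2\le(1-\beta_n)\|h_n-q\|^2+2\beta_n\langle u-q,J(h_{n+1}-q)\rangle.\tag{14}$$

Consider a subsequence along which $\Phi_n\to\Phi$. By Lemmas 5 and 7, the minimizer $y$ is a fixed point. For $y_t=y+t(u-y)$ with $0<t<1$, the subgradient inequality gives
$$2t\langle u-y,J(s_k-y_t)\rangle\le\|s_k-y\|^2-\|s_k-y_t\|^2.$$
Average with the weights $a_{n,k}$, use $\Phi(y)\le\Phi(y_t)$, and then let $t\downarrow0$. Since $\|h_{k+1}-s_k\|\to0$, we obtain, along the subsequence,
$$\limsup\sum_ka_{n,k}\langle u-y,J(h_{k+1}-y)\rangle\le0.$$
Iterating (14) with $q=y$ shows that $h_{n+1}\to y$ along this subsequence.

Thus $\{h_n\}$ is relatively compact and all its cluster points are fixed. By (13), $\limsup\langle u-p,J(h_n-p)\rangle\le0$. Now (14) with $q=p$ gives $h_n\to p$. The comparison of $x_n$ with $h_n$ in Theorem 1 applies without change. □

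## 5. Examples

**Example 1.** Let $\beta_n=b_n/(n+2)$, where $0<c\le b_n\le1$. Then (C1) and (C2) hold, and (R) is equivalent to
$$\frac1N\sum_{n<N}b_n\omega^n\to0\quad\text{for every }\omega\in\mathbb T\setminus\{1\}.\tag{15}$$
Indeed, $\sum_{k=l}^m\beta_k\le1$ forces $m=O(l)$, so (15) implies (R) by partial summation. Conversely, $[l,2l]$ splits into boundedly many intervals on which $\sum\beta_k\le1$. Partial summation and a dyadic decomposition then give (15).

Thus (15) characterizes admissibility of these sequences for all Hadamard spaces. It fails for $b_n=(2+(-1)^n)/3$. By Davenport's estimate [29], it holds for $b_n=(2+\boldsymbol\mu(n+1))/3$, where $\boldsymbol\mu$ is the Möbius function. The latter sequence satisfies neither Wittmann's condition nor Xu's.

Our second example shows that bounded factors $b_n$ cannot be replaced by factors with any prescribed growth.

**Theorem 5.** *Let $C_n\ge1$ and $C_n\to\infty$. There is a sequence satisfying (C1), (R) and*
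$$\frac1{n+2}\le\beta_n\le\frac{C_n}{n+2}$$
*for which Halpern's iteration diverges for some isometry, with a fixed point, of an Hadamard space.*

**Proof.** *Step 1: The parameters.* Put $m_0=10$. We choose inductively primes $N_i$ with $\sqrt{N_i}>2m_{i-1}$, sets $A_i\subset\mathbb Z/N_i\mathbb Z$ of size $q_i$, and integers $m_i$. We require that:

(a) each nonzero residue is a difference of two elements of $A_i$ in at most one way;

(b) distinct elements of $A_i$ are at cyclic distance greater than $\sqrt{N_i}$, and $2q_i^2\le2^{-i}\sqrt{N_i}$;

(c) $|\sum_{a\in A_i}\zeta^a|\le q_i/i$ for every $N_i$-th root of unity $\zeta\ne1$.

To see that such sets exist, choose $q=\lfloor\log^2N\rfloor$ independent uniform residues modulo a large prime $N$. The probability that two coincide, or that (a) or (b) fails, is $O(q^4/N+q^2/\sqrt N)$. By Hoeffding's inequality, (c) fails with probability at most $4Ne^{-q/(4i^2)}$. Both bounds tend to zero as $N\to\infty$.

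Next choose a multiple $m_i\ge iN_i^2$ of $N_i$ such that $C_n\ge20N_i$ for all $n\ge m_i$. Let $E_i=[m_i,2m_i)\cap\mathbb Z$. Call $k\in E_i$ *marked* if its residue lies in $A_i$. Set
$$\beta_k=\frac{1+19N_i/q_i}{k+2}\ \text{ for marked }k\in E_i,\qquad \beta_k=\frac1{k+2}\ \text{ for all other }k.$$
The required bounds and (C1) hold.

To check (R), fix $\omega\in\mathbb T\setminus\{1\}$. The series $\sum\omega^k/(k+2)$ converges, so only the extra terms at marked indices matter. Write
$$\frac{N_i}{q_i}\mathbf 1_{A_i}(k)=\sum_{\zeta^{N_i}=1}c_\zeta\zeta^k,\qquad c_1=1,\quad |c_\zeta|\le\frac1i\ \ (\zeta\ne1).$$
For any interval $I\subset E_i$,
$$\Big|\sum_{k\in I}\frac{(\zeta\omega)^k}{k+2}\Big|\le\min\Big\{1,\frac2{m_i|1-\zeta\omega|}\Big\}.$$
At most one $\zeta$ satisfies $|1-\zeta\omega|<2/N_i$, and for large $i$ this $\zeta$ is not $1$. The extra terms over $I$ therefore contribute at most $19(1/i+N_i^2/m_i)\le38/i$. An interval on which $\sum\beta_k\le1$ contains no complete $E_i$, so it meets at most two of them. This proves (R).

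*Step 2: A CAT(1) space.* For each *stage* $i$, partition $\mathbb Z$ into consecutive *blocks* $B$ of length $2m_i$. Introduce two types of *terminals*: $u_k$ for $k\in\mathbb Z$, and $\ell_{i,B,t}$ for $t\in\mathbb Z/N_i\mathbb Z$.

For each $i$, each block $B$ and each residue $r$, form the complete bipartite graph between
$$\{u_k:k\in B,\ k\equiv r\bmod N_i\}\quad\text{and}\quad\{\ell_{i,B,t}:r-t\in A_i\},$$
with edges of length $\pi/2$. This graph is CAT(1), and so is its spherical cone, by Berestovskii's theorem [24, II.3.14]. Call the closed ball of radius $\pi/3$ about the cone point a *piece*. It is convex, hence CAT(1). Place its terminals at radius $\pi/3$ in the corresponding directions.

Within a piece, distinct terminals of the same type are at distance $2\pi/3$. Terminals of different types are at distance
$$\alpha=\arccos\tfrac14>\tfrac{2\pi}5.$$
Let $L$ be obtained by gluing the pieces at equal terminals, with the induced length metric on each component.

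Call distinct terminals $u_k,u_{k'}$ *linked at stage $i$* if $k,k'$ lie in one block of that stage and $k-k'\in A_i-A_i$ modulo $N_i$. By (b), this implies
$$\sqrt{N_i}<|k-k'|<2m_i<\sqrt{N_{i+1}}.\tag{16}$$
So a pair is linked at no more than one stage.

A rectifiable curve determines a finite itinerary of passages through pieces between distinct terminals. Merge consecutive passages through the same piece, and delete those that return to their starting terminal. These operations do not increase the sum of the distances between consecutive terminals.

We claim that a nontrivial, cyclically reduced, closed itinerary has length at least $2\pi$. This is clear if it has five or more passages, because $5\alpha>2\pi$. Suppose it has at most four. The stage changes at each $u$-terminal and stays the same at each $\ell$-terminal. Hence the itinerary cannot contain exactly one $u$-terminal. The other cases are as follows.

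- If there is no $u$-terminal, (a) forces at least three passages, each of length $2\pi/3$.
- If there are exactly two, the two connecting routes have different stages. One route must contain two $\ell$-terminals, since otherwise the pair would be linked at both stages. The length is then $4\pi/3+2\alpha>2\pi$.
- If there are at least three, the length is $2\pi$, $4\pi/3+2\alpha$ or $8\pi/3$.

This proves the claim.

Unfold $L$ along the universal cover of the incidence graph of pieces and terminals. Each component of the resulting space $\widetilde L$ is a tree of CAT(1) spaces glued at points, so it is CAT(1) [24, II.11.1]. By the claim, every geodesic triangle in $L$ of perimeter less than $2\pi$ lifts to a geodesic triangle in $\widetilde L$. The covering map is nonexpansive, so the comparison inequality descends to $L$. Thus $L$, with distances truncated at $\pi$, is CAT(1).

*Step 3: The Hadamard space and the isometry.* The Euclidean cone $Z$ over $L$ is CAT(0) [24, II.3.14]. Let $o$ be its apex, identify $L$ with its unit sphere, and write
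$$\langle z,z'\rangle=\tfrac12\big(d^2(z,o)+d^2(z',o)-d^2(z,z')\big).$$
For $\xi,\xi'\in L$, this equals $\cos d_L(\xi,\xi')$. The function $\langle\cdot,\xi\rangle$ is concave, since its negative is the Busemann function of the ray through $\xi$.

Fix a translation-invariant mean $\mathrm{LIM}$ on $\mathbb Z$. Equip the bounded sequences $z:\mathbb Z\to Z$ with the pseudometric
$$d^2(z,z')=\mathrm{LIM}_j\,d^2(z(j),z'(j)).$$
Coordinatewise geodesics satisfy (2), so the completion $X$ of the metric quotient is an Hadamard space. The shift $(Sz)(j)=z(j-1)$ is an isometry of $X$ fixing the constant sequence $o$. Define the anchor $u$ by $u(j)=u_j$, and define $\langle\cdot,\cdot\rangle$ on $X$ by the same formula as on $Z$.

We show that $Pu=o$. If two distinct $u$-terminals are at distance less than $\pi$ in $L$, then they lie in one piece or are joined by two passages through an $\ell$-terminal. In either case they are linked. By (b) and (16), the number of differences $k-k'\in[1,H]$ of linked pairs is at most
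$$\sum_i\min\{2m_i,2^{-i}H\}=o(H).$$

For any $\xi\in L$, the terminals $u_k$ with $\langle\xi,u_k\rangle>0$ are pairwise linked. Hence only $o(H)$ of their indices lie in any interval of length $H$, uniformly in $\xi$ and in the interval. Taking the mean and extending by continuity, we obtain
$$\frac1H\sum_{h=0}^{H-1}\langle z,S^hu\rangle\le\varepsilon_H\,d(z,o)\qquad(z\in X),$$
where $\varepsilon_H\to0$. If $Sz=z$, the left side equals $\langle z,u\rangle$. Thus $\langle z,u\rangle\le0$ for every fixed point $z$, which gives $Pu=o$.

*Step 4: Divergence.* Run Halpern's iteration with anchor $u$ and $x_0=o$. Take $n=2m_i-1$.

The weights $a_{n,k}$ with $k\in E_i$ have sum at least $1-e^{-9}$. On each period of length $N_i$ in $E_i$, the factor $Q_{k,n}/(k+2)$ varies by a ratio $1+O(N_i/m_i)$. On the same period, the marked indices account for at least $19/20$ of $\sum(k+2)\beta_k$. For large $i$, the marked indices of $E_i$ therefore carry total weight at least $9/10$.

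Suppose that $j+E_i$ lies in a single block $B$ of stage $i$, and put $\xi=\ell_{i,B,\,j\bmod N_i}$. Then $\langle u_{j+k},\xi\rangle\ge1/4$ for every marked $k\in E_i$. Since
$$x_{k+1}(j+k)=\beta_ku_{j+k}\oplus(1-\beta_k)x_k(j+k-1),$$
concavity yields
$$d\big(x_{n+1}(j+n),o\big)\ge\sum_ka_{n,k}\langle u_{j+k},\xi\rangle\ge\frac9{40}-\frac1{10}=\frac18.$$
These $j$ form a periodic set of density at least $1/2$. Hence $d^2(x_{2m_i},o)\ge1/128$ for all large $i$.

If $\{x_n\}$ converged, its limit $q$ would be a fixed point. Inequality (11) uses only (C1), so it would give
$$d^2(q,o)\le d^2(u,o)-d^2(u,q)\le0.$$
This contradicts the lower bound just obtained. □

**Remark 2.** Let $C_n\ge1$ be nondecreasing, and consider the sequences satisfying (C1) and $1\le(n+2)\beta_n\le C_n$. By Lemma 3 and Theorems 2 and 5, condition (R) characterizes admissibility for all Hadamard spaces within this class if and only if $\{C_n\}$ is bounded.

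## 6. Conclusions

Under Halpern's conditions, the usual slow variation assumptions in the viscosity method can be replaced by the exact condition (R). This holds without further restriction for the class of finite-dimensional Hadamard manifolds. Under (C2), it holds for all Hadamard spaces and for Banach spaces that are uniformly convex and uniformly smooth. In these settings, a control sequence that works for the rotations of the plane works for every nonexpansive mapping with a fixed point.

Our results concern nonexpansive mappings, so they do not cover the pseudomonotone extragradient step of [12]. They also give no rates. We have not characterized admissibility for all Hadamard spaces when (C2) fails, and Theorem 5 shows that (R) alone cannot do so.
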